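\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Emax}{E_{\mathrm{max}}}
\newcommand{\gogp}{\gamma_{\mathrm{OGP}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

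\title{Large Average Subtensor Problem: Reducing Exact to Approximate Optimization, and Conditional Barriers for All Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The large average subtensor problem asks for a $k\times\cdots\times k$ subtensor with a large average inside an order-$p$ tensor of side $N$ with i.i.d.\ standard normal entries. Its known algorithmic barriers concern restricted classes, such as stable and online algorithms. We give reductions that apply to every algorithm. Throughout, $k\to\infty$, $\limsup k/N<1$, and $Q=\binom Nk^p$ is the number of subtensors.

For every $p\ge2$, including the regime $k=\Theta(N)$, we prove that a $(1-\eps)$-approximation algorithm running in time $Q^\tau$ yields an algorithm that finds the \emph{exact} optimum with high probability in time $Q^{\tau+O(\eps^{1/6}\log(1/\eps))}$. So some constant-factor approximation needs exponential time, $Q^{\Omega(1)}$, if and only if the exact problem does. As $p\to\infty$, we prove that the exact problem needs time $Q^{1-o_p(1)}$ if and only if reaching a fraction $\gamma\in(0,1)$ of the optimum needs time $Q^{\gamma^2-o_p(1)}$. The latter bound is attained.

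For fixed $p$, we obtain explicit thresholds under two unproved hypotheses, each stating that enumerating seeds has the optimal exponent for a planted problem. Under the first, for $k=o(N)$, no algorithm running in time $Q^{o(1)}$ passes the first moment threshold of the multi Overlap Gap Property. Under the second, for $k^{p-1}=o(\log N)$, the greedy ratio $2\sqrt p/(p+1)$ is optimal among all such algorithms, and we determine the time exponent of every larger ratio below one.
\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Fix $p\ge2$ and let $A\in(\R^N)^{\otimes p}$ have i.i.d.\ $\cN(0,1)$ entries. A \emph{box} of side $k$ is a tuple $\I=(I_1,\dots,I_p)$ of $k$-element subsets of $[N]$. The large average subtensor problem, introduced by Hegade K.\,R.\ and K{\i}z{\i}lda\u{g}~\cite{HK} and independently by Erba et al.~\cite{EKPZ}, is the random optimization problem
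\begin{equation}\label{eq:problem}
M^*=\max_{\I}\ \frac1{k^p}\sum_{i_1\in I_1,\dots,i_p\in I_p}A_{i_1,\dots,i_p}.
\end{equation}
The case $p=2$ is the large average submatrix problem of biclustering~\cite{BDN,GL}.

For small $k$, the best known polynomial-time algorithm is an incremental greedy procedure, which achieves a fraction $2\sqrt p/(p+1)$ of the ground-state value $M^*$. The evidence that much better ratios are out of reach comes from the Overlap Gap Property (OGP), and it covers algorithms that are stable or online. This restriction matters: there are easy problems with the OGP~\cite{LS}. An unconditional lower bound for all algorithms is beyond current complexity theory. The usual substitute is a reduction, which leads to the following question.

\begin{center}
\emph{What else could be computed if an arbitrary algorithm approximated~\eqref{eq:problem} well?}
\end{center}

We show that such an algorithm would speed up the \emph{exact} solution of~\eqref{eq:problem} on the same random input, and also the recovery of a planted box. The difficulty is that an approximation algorithm has exponentially many acceptable answers and is free to avoid the one we want. We prove that it cannot keep avoiding it when its input is randomly relabeled and perturbed. The resulting reductions are tight in two regimes: when $p$ is large, for all $k$ up to linear size, and when $k^{p-1}=o(\log N)$, for all $p$.

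\subsection{Connections to Spin Glasses and Gap Amplification}

For $k=\Theta(N)$, problem~\eqref{eq:problem} is a $p$-partite spin glass with Boolean spins~\cite{HK}. Limiting free energies of non-convex multi-species models have recently been identified~\cite{CIM,BM}. Our first reduction needs no information on the limiting value, and it also applies to the Ising $p$-spin glass. In particular, an approximation scheme for the Sherrington--Kirkpatrick model gives its exact ground state in time $2^{\delta N}$, for every $\delta>0$ (Corollary~\ref{cor:ising}). Montanari~\cite{Mon} constructed such a scheme under a no-overlap-gap assumption.

In worst-case complexity, the analogous statement is that the Exponential Time Hypothesis~\cite{IP} implies its gap version. This is known under additional assumptions~\cite{App}. Our first theorem proves an average-case statement of this type for~\eqref{eq:problem}, with no change in the size or distribution of the input.

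\subsection{Prior Work}

Bhamidi, Dey and Nobel~\cite{BDN} determined the ground state for $p=2$ and small $k$. Gamarnik and Li~\cite{GL} gave the greedy procedure, with ratio $2\sqrt2/3$, and proved the OGP above the ratio $5/(3\sqrt3)$. For tensors, \cite{HK} determined the ground state for large $p$, extended the greedy procedure, and proved the multi OGP above any fixed ratio for large $p$. Erba et al.~\cite{EKPZ} computed multi OGP thresholds for fixed $p$ by physics methods. Bhamidi, Gamarnik and Gong~\cite{BGG} used the branching OGP of~\cite{HS} to show that $2\sqrt p/(p+1)$ is optimal for online algorithms. They conjectured that it is optimal for all polynomial-time algorithms when $k\to\infty$.

Most average-case reductions connect one planted problem to another; see~\cite{BH,HiS} and the references there. Reductions to unplanted search are known for perceptrons and number partitioning, from lattice problems~\cite{VV}, and for dense $k$-SUM and $k$-XOR~\cite{DKK}. In smoothed analysis, inverse-polynomial accuracy is known to isolate the optimum of a random linear objective~\cite{BV}. Here the accuracy is only a constant. We are not aware of an earlier reduction giving hardness of approximation for~\eqref{eq:problem} on pure noise.

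\section{Overview of Our Results}

All results on subtensors are under the following assumption.

\begin{assumption}\label{asm}
The order $p\ge 2$ is fixed as $N\to\infty$, and $k=k(N)$ satisfies $k\to\infty$ and $\limsup k/N<1$.
\end{assumption}

Set
\[
Q=\binom Nk^p,\qquad u=\sqrt{2\log Q},\qquad \Emax=k^{-p/2}u .
\]
A union bound gives $M^*\le\Emax$ with high probability (w.h.p.). We measure time on the scale of $Q$, the cost of exhaustive search. Under Assumption~\ref{asm}, every polynomial in $N$ is $Q^{o(1)}$.

\paragraph{Exact Optimization from Approximate Optimization}
Our first result covers every $p$ and every admissible $k$, including submatrices of linear size.

\begin{theorem}[Informal, see Theorem~\ref{thm:exact}]
If an algorithm finds a box with average at least $(1-\eps)M^*$ with probability at least $1/2$ in time $Q^\tau$, then the exact maximizer can be found w.h.p.\ in time $Q^{\tau+O(\eps^{1/6}\log(1/\eps))}$.
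\end{theorem}

\paragraph{Large $p$}
In the regime of~\cite{HK}, where $N\to\infty$ and then $p\to\infty$, every fixed approximation ratio is enough to speed up the exact problem.

\begin{theorem}[Informal, see Theorem~\ref{thm:largep}]
Fix $\gamma\in(0,1)$. As $p\to\infty$, the value $\gamma\Emax$ can be reached in time $Q^{\gamma^2+o_p(1)}$. This exponent is asymptotically optimal if and only if the exact problem needs time $Q^{1-o_p(1)}$.
\end{theorem}

\paragraph{Explicit Thresholds for Fixed $p$}
A standard way to find a planted box is to try all \emph{seeds}, meaning parts of a box that are just large enough to reveal the rest. Hypotheses~\ref{hyp:gauss} and~\ref{hyp:box} state that the exponent of this method is optimal, for Gaussian tensors and for random hypergraphs respectively.

\begin{theorem}[Informal, see Corollary~\ref{cor:ogp}]
Let $k=o(N)$ and assume Hypothesis~\ref{hyp:gauss}. No algorithm running in time $Q^{o(1)}$ reaches $\gamma\Emax$ for a fixed $\gamma>\gogp(p)$. Here $\gogp(2)=5/(3\sqrt3)$, and $\gogp(p)=O(\sqrt{(\log p)/p})$.
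\end{theorem}

\begin{theorem}[Informal, see Theorem~\ref{thm:sharp}]
Let $k^{p-1}=o(\log N)$ and assume Hypothesis~\ref{hyp:box}. The supremum of the ratios achievable in time $Q^{\tau+o(1)}$ is an explicit function $\Gamma_p(\tau)$, with $\Gamma_p(0)=2\sqrt p/(p+1)$.
\end{theorem}

In this range of $k$, the conjecture of~\cite{BGG} therefore follows from Hypothesis~\ref{hyp:box}.

\begin{remark}
The reductions and algorithms are unconditional. The hardness conclusions are not. Our two hypotheses fix the constant in an exponent, so they are stronger in form than the planted clique conjecture and than its strengthening in~\cite{MRS}. The barriers of~\cite{HK,BGG} need no hypothesis, but apply to restricted classes of algorithms.
\end{remark}

\paragraph{Comparison with~\cite{DKK}}
The closest earlier idea is due to Dinur, Keller and Klein. They solve a $k$-SUM instance with few solutions by calling a solver for instances with many solutions repeatedly, adding noise so that it cannot keep returning useless answers. We follow this general plan. Their analysis uses the group structure of $k$-SUM and Fourier analysis. Ours uses Gaussian convexity and, for the sharp threshold, an integral identity that compares the solver with seed enumeration at all densities at once.

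\paragraph{Notation}
Let $e_\I\in(\R^N)^{\otimes p}$ be $k^{-p/2}$ times the indicator of $I_1\times\cdots\times I_p$. It is a unit vector. Put $\Phi_\I(A)=\ip{A}{e_\I}$ and $\Phi^*(A)=\max_\I\Phi_\I(A)$, and let $\I^*(A)$ be the almost surely unique maximizer. The average of $\I$ is at least $\gamma\Emax$ exactly when $\Phi_\I\ge\gamma u$. The $p$ coordinates of a tensor are its \emph{modes}, and the elements of $[N]^p$ are \emph{cells}. Norms are Euclidean. Algorithms are randomized and operate on real numbers at unit cost. They may sample uniform and normal variables, the latter possibly conditioned on an interval or its complement.

\section{Exact Optimization from Approximate Optimization}

\begin{definition}
An algorithm has \emph{exponent} $\tau\ge0$ if it runs in time at most $Q^{\tau+o(1)}$. Let $\J$ be its output on a standard Gaussian tensor $A$. The algorithm
\begin{itemize}
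\item \emph{reaches} $\gamma$ if $\Pp[\Phi_\J(A)\ge\gamma u]\ge1/2$ for all large $N$;
\item is \emph{$\eps$-optimal} if $\Pp[\Phi_\J(A)\ge(1-\eps)\Phi^*(A)]\ge1/2$ for all large $N$;
\item is \emph{exact} if $\J=\I^*(A)$ w.h.p.
\end{itemize}
For the given sequence $k(N)$, let $\tau_p(\gamma)$ be the infimum of the exponents of algorithms that reach $\gamma$. Let $\tau_p^*\le1$ be the infimum of the exponents of exact algorithms.
\end{definition}

\begin{theorem}\label{thm:exact}
Under Assumption~\ref{asm}, there is a constant $C$, depending only on $\limsup k/N$, with the following property. If $0<\eps\le1/8$ and there is an $\eps$-optimal algorithm with exponent $\tau$, then there is an exact algorithm with exponent
\[
\tau+C\eps^{1/6}\log(1/\eps).
\]
In particular, the infimum of the exponents of $\eps$-optimal algorithms tends to $\tau_p^*$ as $\eps\to0$.
\end{theorem}

Thus exactly one of two things happens. Either the exact problem can be solved in time $Q^\delta$ for every $\delta>0$, or there are $\eps,\delta>0$ such that no $\eps$-optimal algorithm runs in time $Q^\delta$. The same proof gives the following.

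\begin{corollary}\label{cor:ising}
Fix $p\ge2$, and consider maximizing $\ip{A}{\sigma^{\otimes p}}$ over $\sigma\in\{-1,1\}^N$. Suppose that for every $\eps>0$, some algorithm running in time $2^{o(N)}$ achieves a fraction $1-\eps$ of the maximum with probability at least $1/2$. Then for every $\delta>0$, an exact maximizer can be found w.h.p.\ in time $2^{\delta N}$.
\end{corollary}

\subsection{Proof Overview for Theorem~\ref{thm:exact}}

The exact algorithm runs the approximate one on many noisy, relabeled copies of $A$, and searches a small ball around each answer. The proof has three steps.

First, there are few near-optimal boxes. So an answer given on $A$ is repeated on a noisy copy of $A$ with probability at least $Q^{-\delta}$, for a small $\delta$.

Second, a small shift of $A$ in the direction of that answer moves the true maximizer close to it. Hence the procedure succeeds on a set of inputs of measure $Q^{-\delta'}$, where $\delta'$ is much smaller than the noise level.

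Third, we pass from rare inputs to typical ones. The inputs with a given maximizer form a \emph{convex} cone, so the Gaussian measure conditioned on this cone still concentrates. On the cone, the square root of the logarithm of the number of trials needed is a Lipschitz function. Since it is small with probability $Q^{-\delta'}$, it is small w.h.p.

\section{The Optimal Running Time for Large $p$}

\begin{theorem}\label{thm:largep}
Fix a sequence $k(N)$ as in Assumption~\ref{asm}. For every $\gamma\in(0,1)$,
\begin{equation}\label{eq:largep}
\limsup_{p\to\infty}\tau_p(\gamma)\le\gamma^2
\qquad\text{and}\qquad
\limsup_{p\to\infty}\bigl(\tau_p^*-\tau_p(\gamma)\bigr)\le\sqrt{1-\gamma^2}.
\end{equation}
Moreover, the following are equivalent:
\begin{itemize}
\item[(a)] $\lim_{p\to\infty}\tau_p^*=1$;
\item[(b)] $\lim_{p\to\infty}\tau_p(\gamma)=\gamma^2$ for every $\gamma\in(0,1)$;
\item[(c)] $\lim_{p\to\infty}\tau_p(\gamma)=\gamma^2$ for some $\gamma\in(0,1)$.
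\end{itemize}
\end{theorem}

Statement (a) is an average-case analogue of the Strong Exponential Time Hypothesis. If it holds, the barrier that~\cite{HK} obtained for stable algorithms at every fixed $\gamma$ holds for all algorithms. The number $Q^{\gamma^2}$ is, to exponential order, the number of independent normal variables one must inspect to see a value $\gamma u$. So (b) says that, for large $p$, the problem matches the Random Energy Model in running time as well as in ground-state value.

\section{Algorithmic Barriers from Planted Problems}

The exponent of seed enumeration is described by the function
\[
\theta_p(t)=\Bigl(1-\frac1p\Bigr)(pt)^{-1/(p-1)},\qquad t\ge\frac1p .
\]

\subsection{The OGP Threshold as a Barrier for All Algorithms}

In the \emph{planted subtensor problem} with strength $s>1$, the input is $A+su\,e_\I$ for a uniformly random box $\I$. That is, $s\Emax$ is added to each entry of $\I$. The task is to output a list of boxes that contains $\I$ w.h.p. The best box on such a list is at least as good as $\I$.

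For $\gamma\in(0,1)$ and $s\ge1$, let $f=f(\gamma,s)$ be the unique solution in $(0,1)$ of
\begin{equation}\label{eq:f}
(1-f)(1+f/s^2)=\gamma^2 .
\end{equation}
The left side is strictly decreasing on $[0,1]$. Also $f(\gamma,1)=\sqrt{1-\gamma^2}$, and $f(\gamma,s)\to1-\gamma^2$ as $s\to\infty$.

\begin{theorem}\label{thm:planted}
Under Assumption~\ref{asm}, suppose that an algorithm with exponent $\tau$ reaches $\gamma\in(0,1)$. Then for every $s>1$, the planted subtensor problem with strength $s$ can be solved with exponent $\tau+f(\gamma,s)$.
\end{theorem}

When $k=o(N)$, seed enumeration solves this problem with any exponent above $\theta_p(s^2)$; see Section~\ref{sec:pf-planted}. We know of no faster method.

\begin{hypothesis}\label{hyp:gauss}
If $k\to\infty$, $k=o(N)$ and $s>1$, then the planted subtensor problem with strength $s$ cannot be solved with an exponent below $\theta_p(s^2)$.
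\end{hypothesis}

Define
\begin{equation}\label{eq:ogp}
\gogp(p)^2=\min_{0\le x\le1}\Bigl(1-\frac{p-1}{p}\,x\Bigr)\bigl(1+(p-1)x^p\bigr).
\end{equation}
To explain the name, consider $p$ boxes that share $xk$ indices in each mode and are otherwise disjoint. For $k=o(N)$, the expected number of such tuples with all averages at least $\gamma\Emax$ is
\[
Q^{\,x+p(1-x)-p\gamma^2/(1+(p-1)x^p)+o(1)} .
\]
The exponent is negative for some $x$ exactly when $\gamma>\gogp(p)$. For $p=2$ this is the threshold $5/(3\sqrt3)$ of~\cite{GL}. Taking $x=1-(\log p)/p$ gives $\gogp(p)^2\le2(1+\log p)/p$.

\begin{corollary}\label{cor:ogp}
Let $k\to\infty$ and $k=o(N)$. Under Hypothesis~\ref{hyp:gauss}, $\tau_p(\gamma)>0$ for every $\gamma\in(\gogp(p),1)$.
\end{corollary}

\subsection{The Sharp Trade-off for Small $k$}

The \emph{planted box problem} $\mathrm{PB}(\ell,K)$ is defined as follows. Each cell of $[N]^p$ is an edge independently with probability $q=N^{-1/\ell^{p-1}}$. Then all cells of a uniformly random box of side $K$ are made edges. The task is to find a \emph{complete} box of side $K$, meaning one whose cells are all edges. For $p=2$ this is the planted biclique problem.

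A seed consists of $\lceil(1+\delta)\ell\rceil$ planted indices in each of the first $p-1$ modes. A non-planted index in the last mode forms a complete product with the seed with probability at most $N^{-1-\delta}$. So w.h.p.\ the seed reveals the last planted set, and in the same way the others. Trying all seeds takes time $N^{(p-1)(1+\delta)\ell+O(1)}$.

\begin{hypothesis}\label{hyp:box}
Let $\ell\to\infty$ with $\ell^{p-1}=o(\log N)$, and fix $C>2$ and $\delta>0$. No algorithm running in time $N^{(p-1-\delta)\ell}$ solves $\mathrm{PB}(\ell,\lceil C\ell\rceil)$ with probability at least $1/2$ for infinitely many $N$.
\end{hypothesis}

For cliques of constant size in sparse random graphs, the analogous exponent is known to be optimal for bounded-depth circuits~\cite{Ros,Ama}.

Let $G_0(t)=t$ for $t\le1/p$ and $G_0(t)=1-\theta_p(t)$ for $t\ge1/p$. Define
\begin{equation}\label{eq:Gamma}
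\Gamma_p(\tau)=\frac14\int_0^\infty\min\{t,\,1,\,G_0(t)+\tau\}\,\frac{dt}{t^{3/2}} .
\end{equation}
This function is continuous. It increases strictly on $[0,\theta_p(1)]$ and equals $1$ from $\theta_p(1)$ on. Direct integration gives
\[
\Gamma_p(0)=\frac1{2\sqrt p}\Bigl(1+p-\frac{(p-1)^2}{p+1}\Bigr)=\frac{2\sqrt p}{p+1}.
\]

\begin{theorem}\label{thm:sharp}
Let $k\to\infty$, $k^{p-1}=o(\log N)$ and $0\le\tau<\theta_p(1)$.
\begin{itemize}
\item[(a)] Every $\gamma<\Gamma_p(\tau)$ is reached by an algorithm with exponent $\tau$.
\item[(b)] Suppose that an algorithm with exponent $\tau$ reaches some $\gamma>\Gamma_p(\tau)$. Then there are constants $\kappa>1$ and $\delta>0$ such that the following holds with $\ell=k/\kappa$. For every constant $C\ge\kappa$, an algorithm running in time $N^{(p-1-\delta)\ell}$ solves $\mathrm{PB}(\ell,\lceil C\ell\rceil)$ with probability tending to one along an infinite sequence of $N$.
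\end{itemize}
Consequently, under Hypothesis~\ref{hyp:box}, $\tau_p(\gamma)=\Gamma_p^{-1}(\gamma)>0$ whenever $\frac{2\sqrt p}{p+1}<\gamma<1$.
\end{theorem}

\paragraph{Proof Sketch}
When $k^{p-1}=o(\log N)$, the rounded entries of the output box take only $Q^{o(1)}$ patterns. We fix a likely pattern and turn the hypergraph into a Gaussian tensor so that edges tend to follow it. Using only a sparse random set of indices prevents the algorithm from favoring some boxes with this pattern over others. The number of trials needed is then $Q^{1-G(t)+o(1)}$, where $t$ encodes the edge density and $G$ depends on the pattern. The ratio achieved by the algorithm is at most $\frac14\int G(t)t^{-3/2}dt+o(1)$. If it exceeds~\eqref{eq:Gamma}, then $G(t)>G_0(t)+\tau$ for some $t$, and at that density the reduction beats seed enumeration.

\section{Open Questions and Future Work}

\paragraph{The Sharp Threshold for Larger $k$}
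For $k=o(N)$ outside the range $k^{p-1}=o(\log N)$, our results leave open the ratios between $2\sqrt p/(p+1)$ and $\gogp(p)$. The proof of Theorem~\ref{thm:sharp} does not extend, because there are too many patterns.

\paragraph{Weaker Hypotheses}
Does statement (a) of Theorem~\ref{thm:largep} follow from a worst-case assumption? Can the threshold $2\sqrt p/(p+1)$ be derived from a hypothesis about polynomial time only?

\paragraph{The Cost of Exactness}
The power $1/6$ in Theorem~\ref{thm:exact} is unlikely to be optimal. It is also open how small the exponent in Corollary~\ref{cor:ising} can be made as a function of $N$.

\section{Proofs}

\subsection{Noisy Trials}\label{sec:trials}

We first symmetrize the given algorithm. Apply an independent uniform permutation to each mode, run the algorithm, and undo the permutations. This preserves its exponent and its success probability on Gaussian input. We may assume that it always outputs a box. Let $\psi_\I(A)$ be the probability that the symmetrized algorithm outputs $\I$ on input $A$. Then $\psi_{\pi\I}(\pi A)=\psi_\I(A)$ for every relabeling $\pi$, and hence $\E\psi_\I(A)=1/Q$.

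For $\rho\in(0,1)$, a \emph{$\rho$-trial} on a tensor $Y$ runs this algorithm on $\rho Y+\sqrt{1-\rho^2}\,W$, where $W$ is a fresh standard Gaussian tensor. It outputs $\I$ with probability
\[
T_\rho\psi_\I(Y):=\E_W\,\psi_\I\bigl(\rho Y+\sqrt{1-\rho^2}\,W\bigr)\in(0,1].
\]
Put
\[
F_\I(Y)=\sqrt{-2\log T_\rho\psi_\I(Y)},\qquad \Lambda=\frac{\rho}{\sqrt{1-\rho^2}} .
\]
If $F_\I(Y)\le\sqrt c\,u$, then $\lceil uQ^c\rceil$ independent trials on $Y$ produce $\I$ with probability at least $1-e^{-u}$.

The next lemma is a form of Wang's Harnack inequality~\cite{Wan}.

\begin{lemma}\label{lem:lip}
The function $F_\I$ is $\Lambda$-Lipschitz.
\end{lemma}

\begin{proof}
Let $h=\Lambda(Y-Y')\neq0$ and $b=F_\I(Y')$. We show $F_\I(Y)\ge b-\|h\|$, and may assume $b>\|h\|$. A change of mean and H\"older's inequality give, for every $r>1$,
\[
T_\rho\psi_\I(Y)=\E\Bigl[\psi_\I\bigl(\rho Y'+\sqrt{1-\rho^2}\,W\bigr)e^{\ip hW-\|h\|^2/2}\Bigr]
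\le T_\rho\psi_\I(Y')^{1/r}\exp\Bigl(\frac{\|h\|^2}{2(r-1)}\Bigr),
\]
where we used $\psi_\I^r\le\psi_\I$. So $F_\I(Y)^2\ge b^2/r-\|h\|^2/(r-1)$. For $r=b/(b-\|h\|)$, the right side equals $(b-\|h\|)^2$.
\end{proof}

We also use the following standard fact. It follows from Gaussian concentration~\cite{Led} and Caffarelli's theorem~\cite{Caf} that the law below is a $1$-Lipschitz image of the standard Gaussian law.

\begin{lemma}\label{lem:conc}
Let $Y$ be a Gaussian vector with identity covariance, possibly conditioned on a convex set of positive measure. If $F$ is $\Lambda$-Lipschitz, then
\[
\E e^{\lambda(F(Y)-\E F(Y))}\le e^{\lambda^2\Lambda^2/2}\qquad\text{for all }\lambda\in\R .
\]
In particular, for $z\ge0$, each of the events $\pm(F(Y)-\E F(Y))\ge\Lambda z$ has probability at most $e^{-z^2/2}$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:exact}}

\paragraph{Balls}
For $0<z\le1$, let $\cB_z(\I)=\{\J:\ip{e_\I}{e_\J}\ge1-z\}$. Since $\ip{e_\I}{e_\J}=\prod_r|I_r\cap J_r|/k$, a box in this ball differs from $\I$ in at most $zk$ indices of each mode. Using $\sum_{j\le m}\binom nj\le(en/m)^m$ and $Q\ge(N/k)^{pk}$, we get for large $N$
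\begin{equation}\label{eq:ball}
|\cB_z(\I)|\le\Bigl(\frac{e^2N}{z^2k}\Bigr)^{zkp}\le Q^{b(z)},\qquad b(z):=C_0\,z\log(e/z).
\end{equation}
Here $C_0$ depends only on $\limsup k/N$. The ball can be listed in time $Q^{b(z)+o(1)}$.

\paragraph{A Shift Lemma}
For $0<\eta\le1$, define
\[
\cO_\eta(A)=\{\I:\Phi^*(A)-\eta u\le\Phi_\I(A)\le u\},\qquad \omega(\eta)=3\sqrt\eta+b(\sqrt\eta).
\]

\begin{lemma}\label{lem:shift}
For each box $\I$, let $\cG_\I\subseteq\{A:\I\in\cO_\eta(A)\}$ be measurable, and put $\cG_\I'=\cG_\I+\sqrt\eta\,u\,e_\I$. If $Y\in\cG_\I'$ and $\J$ is a maximizer for $Y$, then $\I\in\cB_{\sqrt\eta}(\J)$. Moreover,
\[
\sum_\I\Pp[A\in\cG_\I]\le Q^{\omega(\eta)}\,\Pp\Bigl[A\in\bigcup_\I\cG_\I'\Bigr].
\]
In particular, $\E|\cO_\eta(A)|\le Q^{\omega(\eta)}$.
\end{lemma}

\begin{proof}
Write $Y=A+\sqrt\eta\,ue_\I$ with $A\in\cG_\I$. Then
\[
\Phi^*(A)+\sqrt\eta\,u\ip{e_\I}{e_\J}\ge\Phi_\J(Y)\ge\Phi_\I(Y)\ge\Phi^*(A)-\eta u+\sqrt\eta\,u,
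\]
which gives the first claim. By~\eqref{eq:ball}, each point therefore lies in at most $Q^{b(\sqrt\eta)}$ of the sets $\cG'_\I$. Since $\Phi_\I\le u$ on $\cG_\I$,
\[
\Pp[A\in\cG_\I']=\E\bigl[e^{-\sqrt\eta\,u\Phi_\I(A)-\eta u^2/2};\,A\in\cG_\I\bigr]\ge Q^{-3\sqrt\eta}\,\Pp[A\in\cG_\I].
\]
Summing over $\I$ gives the inequality. For the last claim, take $\cG_\I=\{A:\I\in\cO_\eta(A)\}$.
\end{proof}

Now let the algorithm be $\eps$-optimal, and set
\[
\eta=\eps^{1/3},\qquad\rho=1-\eta,\qquad w=Q^{-\omega(2\eta)}/u .
\]
Then $\eps<\eta\le1/2$ and $\Lambda^2\le1/\eta$.

\paragraph{Step 1: Answers Recur under Noise}
Let $\J$ be the output on $A$, and let $D$ be the event $\J\in\cO_\eps(A)$. Since $\Phi^*(A)\le u$ w.h.p., we have $\Pp[D]\ge1/2-o(1)$.

Let $B=\sqrt\rho\,A+\sqrt{1-\rho}\,W$, where $W$ is standard Gaussian and independent of $(A,\J)$. By Lemma~\ref{lem:conc}, w.h.p.\ both $\Phi^*(A)$ and $\Phi^*(B)$ are within $\sqrt u$ of their common mean, which lies in $[0,u]$. Also $\Phi_\J(W)\sim\cN(0,1)$. So on $D$, outside an event of probability $o(1)$,
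\[
\Phi^*(B)-\Phi_\J(B)\le(1-\sqrt\rho+\eps)u+3\sqrt u\le2\eta u
\]
and $\Phi^*(B)\le u$. That is, $\J\in\cO_{2\eta}(B)$.

Write $g_\I=T_{\sqrt\rho}\,\psi_\I$. The pair $(A,B)$ is exchangeable, so $\Pp[\J=\I\mid B]=g_\I(B)$. By Lemma~\ref{lem:shift},
\[
\Pp\bigl[\J\in\cO_{2\eta}(B),\ g_\J(B)\le w\bigr]\le w\,\E|\cO_{2\eta}(B)|\le1/u .
\]
Hence $\Pp[D,\ g_\J(B)\le w]=o(1)$.

Two successive $\sqrt\rho$-perturbations make a $\rho$-perturbation, so $\E[g_\J(B)\mid A,\J]=T_\rho\psi_\J(A)$. When this conditional mean is below $w/2$, Markov's inequality shows that $g_\J(B)\le w$ with conditional probability at least $1/2$. It follows that $\Pp[D,\ T_\rho\psi_\J(A)<w/2]=o(1)$. Therefore the sets
\[
\cG_\I=\{A:\I\in\cO_\eps(A),\ T_\rho\psi_\I(A)\ge w/2\}
\]
satisfy $\sum_\I\Pp[A\in\cG_\I]\ge\Pp[A\in\cG_\J]\ge1/3$ for large $N$.

\paragraph{Step 2: Success on a Rare Set}
Define
\[
F(A)=\min\bigl\{F_\I(A):\I\in\cB_{\sqrt\eps}(\I^*(A))\bigr\}.
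\]
Apply Lemma~\ref{lem:shift} to the sets $\cG_\I$, with $\eps$ in place of $\eta$. On $\cG_\I'$, the box $\I$ is among those in the minimum. Also, by Lemma~\ref{lem:lip}, $F_\I\le\sqrt{2\log(2/w)}+\Lambda\sqrt\eps\,u$ on $\cG'_\I$. Thus
\begin{equation}\label{eq:rare}
\Pp\Bigl[F(A)\le\bigl(\sqrt{\omega(2\eta)}+\Lambda\sqrt\eps+o(1)\bigr)u\Bigr]\ge\tfrac13\,Q^{-\omega(\eps)} .
\end{equation}

\paragraph{Step 3: Success on Typical Inputs}
For a box $\J$, the set $\{A:\Phi_\J(A)\ge\Phi_\I(A)\text{ for all }\I\}$ is a convex cone of measure $1/Q$. On this cone, $F$ agrees almost everywhere with the minimum of a fixed family of $\Lambda$-Lipschitz functions. By symmetry, the law of $F(A)$ conditioned on the cone is the same for all $\J$, so it is the unconditional law. The tail bounds of Lemma~\ref{lem:conc} therefore hold for $F(A)$.

The lower tail bound and~\eqref{eq:rare} give $\E F(A)\le(\sqrt c+o(1))u$, where
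\[
\sqrt c=\sqrt{\omega(2\eta)}+\Lambda\sqrt\eps+\Lambda\sqrt{\omega(\eps)} .
\]
The upper tail bound then gives $F(A)\le\sqrt{2c}\,u$ w.h.p. We have $\omega(2\eta)=O(\eps^{1/6}\log(1/\eps))$, $\omega(\eps)=O(\eps^{1/2}\log(1/\eps))$ and $\Lambda^2\le\eps^{-1/3}$. So $c=O(\eps^{1/6}\log(1/\eps))$.

The exact algorithm runs $\lceil uQ^{2c}\rceil$ $\rho$-trials on $A$, lists $\cB_{\sqrt\eps}(\I)$ for each output $\I$, and returns the best box seen. W.h.p.\ some output lies in $\cB_{\sqrt\eps}(\I^*(A))$, and then $\I^*(A)$ is listed. The exponent is at most $\tau+2c+b(\sqrt\eps)$. This proves Theorem~\ref{thm:exact}. \qed

\begin{proof}[Proof of Corollary~\ref{cor:ising}]
The argument used only two properties of the $Q$ distinct unit vectors $e_\I$. They are permuted transitively by a group of orthogonal maps that is easy to sample and apply. Their balls satisfy the size bound in~\eqref{eq:ball} and can be listed. Both properties hold for the vectors $N^{-p/2}\sigma^{\otimes p}$, with $\sigma$ and $-\sigma$ identified when $p$ is even. Here $Q$ is $2^N$ or $2^{N-1}$, and the group consists of coordinate sign changes. An inner product at least $1-z$ forces Hamming distance at most $zN/2$, up to the identification. So a ball has at most $(2e/z)^{zN/2}$ elements. Now take $\eps$ small in terms of $\delta$.
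\end{proof}

\subsection{Proofs of Theorem~\ref{thm:planted} and Corollary~\ref{cor:ogp}}\label{sec:pf-planted}

The next estimate combines a change of mean with a form of Borell's reverse hypercontractivity~\cite{Bor}, which we derive from the two lemmas of Section~\ref{sec:trials}.

\begin{proposition}\label{prop:tail}
Suppose that the algorithm reaches $\gamma\in(0,1)$. Let $s>0$, $\rho\in(0,1)$ and
\[
a=\sqrt{(1-2\rho s\gamma+\rho^2s^2)u^2+2\log2}.
\]
Then for large $N$, every box $\I$ and every $z\ge0$,
\[
\Pp\Bigl[F_\I(A+su\,e_\I)>\frac{a+\rho z}{\sqrt{1-\rho^2}}\Bigr]\le e^{-z^2/2}.
\]
\end{proposition}

\begin{proof}
Let $X=F_\I(A+sue_\I)$. In a trial on $A+sue_\I$, the algorithm's input has the law of $A+\rho sue_\I$. By symmetry, $\E[\psi_\I(A);\Phi_\I(A)\ge\gamma u]\ge1/(2Q)$. Hence
\[
\E e^{-X^2/2}=\E\bigl[\psi_\I(A)e^{\rho su\Phi_\I(A)-\rho^2s^2u^2/2}\bigr]\ge e^{-a^2/2}.
\]
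For every real $\lambda$ we have $-X^2/2\le\lambda^2/2-\lambda X$. Lemmas~\ref{lem:lip} and~\ref{lem:conc} then give
\[
-a^2/2\le\lambda^2(1+\Lambda^2)/2-\lambda\E X .
\]
Taking $\lambda=\E X/(1+\Lambda^2)$ yields $\E X\le a\sqrt{1+\Lambda^2}=a/\sqrt{1-\rho^2}$. The upper tail bound of Lemma~\ref{lem:conc} finishes the proof.
\end{proof}

For $s\ge1$ and $f=f(\gamma,s)$, equation~\eqref{eq:f} shows that
\begin{equation}\label{eq:rho}
\rho=\frac{s\gamma}{s^2+f}\in(0,1)\qquad\text{satisfies}\qquad\frac{1-2\rho s\gamma+\rho^2s^2}{1-\rho^2}=f .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:planted}]
Apply Proposition~\ref{prop:tail} with this $\rho$ and $z=\sqrt u$. W.h.p.\ the input $Y$ satisfies $F_\I(Y)\le(\sqrt f+o(1))u$ for the planted box $\I$. So the outputs of $Q^{f+o(1)}$ trials include $\I$ w.h.p.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ogp}]
The function minimized in~\eqref{eq:ogp} has derivative $(1-1/p)(D(x)-1)$, where $D(x)=x^{p-1}(p^2-(p^2-1)x)$. The function $D$ increases from $0$ on $[0,p/(p+1)]$ and then decreases to $D(1)=1$. So the minimizer $x$ satisfies $x<p/(p+1)$ and $D(x)=1$. Put
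\[
s^2=\frac1{px^{p-1}}=\frac{p^2-(p^2-1)x}{p}>1,\qquad \theta=\theta_p(s^2)=\frac{p-1}{p}\,x .
\]
Then $\theta/s^2=(p-1)x^p$, so $\gogp(p)^2=(1-\theta)(1+\theta/s^2)$. By~\eqref{eq:f}, $\gamma>\gogp(p)$ implies $f(\gamma,s)<\theta$. Theorem~\ref{thm:planted} and Hypothesis~\ref{hyp:gauss} give $\tau_p(\gamma)\ge\theta-f(\gamma,s)>0$.
\end{proof}

\paragraph{The Seed Exponent}
We explain why $\theta_p(s^2)$ is attained when $k=o(N)$. This is not used in any proof. Fix $x<1$ with $ps^2x^{p-1}>1$, and enumerate sets of size $\lceil xk\rceil$ in the first $p-1$ modes. There are $Q^{(1-1/p)x+o(1)}$ choices. For a fixed choice inside the planted box, the $N$ normalized sums indexed by the last mode are independent normals with variance one. Those of planted indices have mean $(1+o(1))\sqrt{2ps^2x^{p-1}\log(N/k)}$, and the others have mean zero. Thresholding slightly above $\sqrt{2\log(N/k)}$ therefore finds the last planted set up to $o(k)$ errors. Enumerating these errors costs $Q^{o(1)}$. The other modes are recovered in the same way. Now let $x$ decrease to $(ps^2)^{-1/(p-1)}$.

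\subsection{Proof of Theorem~\ref{thm:largep}}

We use~\cite[Theorem~3.1]{HK}: under Assumption~\ref{asm}, for each $\eps>0$ and all sufficiently large $p$,
\begin{equation}\label{eq:gs}
\Phi^*(A)\ge(1-\eps)u\quad\text{w.h.p.}
\end{equation}
Below, $Q$ and $u$ refer to order $p$. For order $P\ge p$ they become $Q^{P/p}$ and $\sqrt{P/p}\,u$.

Let $A$ have order $P$, and let $\J$ be a choice of $k$-sets in its last $P-p$ modes. Sum $A$ over these sets and divide by $k^{(P-p)/2}$. The result $A^\J$ is a standard Gaussian tensor of order $p$, and $\Phi_\I(A^\J)=\Phi_{(\I,\J)}(A)$.

\paragraph{From Exact to Approximate}
Fix $\eps<1-\gamma$. Solving $A^\J$ exactly for one fixed $\J$ and using~\eqref{eq:gs}, we get for large $p$
\begin{equation}\label{eq:down}
\tau_P(\gamma)\le\frac pP\,\tau_p^*\qquad\text{whenever}\qquad p\le P\le(1-\eps)^2p/\gamma^2 .
\end{equation}
Given a large $P$, take $p=\lceil\gamma^2P/(1-\eps)^2\rceil$ and use $\tau_p^*\le1$. Letting $P\to\infty$ and then $\eps\to0$ proves the first bound in~\eqref{eq:largep}.

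If (a) fails, then $\tau_p^*\le1-c$ for some $c>0$ and infinitely many $p$. Taking $P=\lfloor(1-\eps)^2p/\gamma^2\rfloor$ in~\eqref{eq:down} and letting $\eps\to0$ gives $\liminf_P\tau_P(\gamma)\le(1-c)\gamma^2$. This holds for every $\gamma$, so (c) implies (a). Clearly (b) implies (c).

\paragraph{From Approximate to Exact}
Fix an integer $n\ge1$ and $\eps\in(0,1)$. Let $p$ be large enough for~\eqref{eq:gs} to hold at order $P=np$. Take an order-$p$ algorithm with exponent $\tau$ that reaches $\gamma$. Let $\rho$ be given by~\eqref{eq:rho} at strength $\sqrt n$, and put
\[
s=(1-\eps)\sqrt n,\qquad
c_\eps=\frac{\bigl(\sqrt{1-2\rho s\gamma+\rho^2s^2}+\rho\sqrt{3\eps n}\bigr)^2}{1-\rho^2}+\eps .
\]
Then $c_\eps\to f(\gamma,\sqrt n)$ as $\eps\to0$.

Let $Y$ be standard Gaussian of order $p$. On the set $\{\Phi_\I\ge su\}$, the density of $Y$ with respect to the law of $Y+sue_\I$ is at most $e^{-s^2u^2/2}$. Proposition~\ref{prop:tail} with $z=\sqrt{3\eps n}\,u$ gives, for large $N$,
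\[
\Pp\bigl[\Phi_\I(Y)\ge su,\ F_\I(Y)>\sqrt{c_\eps}\,u\bigr]\le e^{-(s^2u^2+z^2)/2}\le Q^{-n(1+\eps)} .
\]
There are $Q^n$ pairs $(\I,\J)$. So w.h.p.\ every pair with $\Phi_{(\I,\J)}(A)\ge su$ satisfies $F_\I(A^\J)\le\sqrt{c_\eps}\,u$. By~\eqref{eq:gs} at order $P$, w.h.p.\ the maximizer is such a pair.

For each of the $Q^{n-1}$ choices of $\J$, run $\lceil uQ^{c_\eps}\rceil$ trials on $A^\J$, and return the best pair found. This algorithm is exact. Taking the infimum over $\tau$,
\[
n\,\tau_{np}^*\le n-1+\tau_p(\gamma)+c_\eps .
\]
The case $n=1$ gives the second bound in~\eqref{eq:largep}. If (a) holds, letting $p\to\infty$ and then $\eps\to0$ gives $\liminf_p\tau_p(\gamma)\ge1-f(\gamma,\sqrt n)$. The right side tends to $\gamma^2$ as $n\to\infty$. With~\eqref{eq:largep}, this proves (b). \qed

\subsection{Proof of Theorem~\ref{thm:sharp}(b)}

Put $v=k^{-p}\log Q=\Emax^2/2$. In the present regime,
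\[
\log Q=(1+o(1))pk\log N,\qquad v\to\infty,\qquad k^{p/2}=o(u).
\]
We use the identity
\begin{equation}\label{eq:sqrt}
\sqrt h=\frac14\int_0^\infty\min\{h,t\}\,\frac{dt}{t^{3/2}},\qquad h\ge0,
\end{equation}
and the following standard consequence of the entropy chain rule. Related subsampling arguments appear in~\cite{HiS}.

\begin{lemma}\label{lem:sparse}
Let $X=(X_e)$ be a finite family of independent variables, and let $\psi(X)\in[0,1]$ have mean $m>0$. Let $R$ be a random set of coordinates, independent of $X$, with $\Pp[e\in R]\le\beta$ for every $e$. Then
\[
\E\bigl|\E[\psi\mid R,X_R]-m\bigr|\le m\sqrt{2\beta\log(1/m)} .
\]
\end{lemma}

\begin{proof}
Let $\nu$ have density $\psi/m$ with respect to the law of $X$. Its relative entropy is at most $\log(1/m)$. Order the coordinates. Let $d_e$ be the expected relative entropy, with respect to the original law of $X_e$, of the conditional law under $\nu$ of $X_e$ given all earlier coordinates. By the chain rule, $\sum_ed_e\le\log(1/m)$. By convexity, conditioning on fewer coordinates cannot increase $d_e$. So for fixed $R$, the marginal of $\nu$ on $R$ has relative entropy at most $\sum_{e\in R}d_e$. The density of this marginal is $\E[\psi\mid X_R]/m$. Apply Pinsker's inequality, and then Jensen's inequality over $R$.
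\end{proof}

\paragraph{A Likely Pattern}
Symmetrize the algorithm, and order each of its output sets uniformly at random. The output is now an \emph{ordered box} $\sigma=(\sigma_1,\dots,\sigma_p)$, where each $\sigma_r:[k]\to[N]$ is injective. There are $Q(k!)^p=Q^{1+o(1)}$ ordered boxes. For $a\in[k]^p$, write $\sigma(a)=(\sigma_1(a_1),\dots,\sigma_p(a_p))$. The \emph{pattern} of $\sigma$ is the integer vector $(\lfloor A_{\sigma(a)}\rfloor)_{a\in[k]^p}$.

By Lemma~\ref{lem:conc} and a union bound, w.h.p.\ the restriction of $A$ to every box has norm at most $k^{p/2}+u+1$. Then every pattern lies in
\[
\mathcal P=\{n\in\mathbb Z^{[k]^p}:\|n\|\le u+3k^{p/2}\}.
\]
Comparing volumes gives $|\mathcal P|\le(O(u/k^{p/2}))^{k^p}=e^{O(k^p\log v)}=Q^{o(1)}$. By pigeonhole and symmetry, there is an $n\in\mathcal P$ with $\sum_an_a\ge(\gamma-o(1))uk^{p/2}$ such that, for every $\sigma$,
\begin{equation}\label{eq:pattern}
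\Pp[\text{the output is }\sigma\text{ and its pattern is }n]\ge Q^{-1-o(1)} .
\end{equation}

Let $\pi_a=\Pp[n_a\le\cN(0,1)<n_a+1]$ and $h_a=v^{-1}\log(1/\pi_a)$. Since $\sqrt{2\log(1/\pi_a)}=|n_a|+O(1)$ and $\sqrt{2v}=uk^{-p/2}$,
\begin{equation}\label{eq:h}
k^{-p}\sum_a\sqrt{h_a}\ge\gamma-o(1),\qquad k^{-p}\sum_ah_a\le1+o(1).
\end{equation}

\paragraph{Choosing the Density}
Let $G_N(t)=k^{-p}\sum_a\min\{h_a,t\}$, so that $G_N(t)\le\min\{t,1+o(1)\}$. We claim that there are $t>1/p$ and $\delta_0>0$ with
\begin{equation}\label{eq:advantage}
G_N(t)\ge G_0(t)+\tau+\delta_0\qquad\text{for infinitely many }N.
\end{equation}
Otherwise, $\limsup_NG_N(t)\le\min\{t,1,G_0(t)+\tau\}$ for every $t>0$. The function $\min\{t,2\}t^{-3/2}$ is integrable. So \eqref{eq:sqrt}, \eqref{eq:h} and Fatou's lemma would give $\gamma\le\Gamma_p(\tau)$, a contradiction.

Fix such a $t$, and restrict to the values of $N$ in~\eqref{eq:advantage}. Put $\kappa=(pt)^{1/(p-1)}>1$, $\ell=k/\kappa$ and $K=\lceil C\ell\rceil\ge k$. Then
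\begin{equation}\label{eq:scales}
\log(1/q)=(1+o(1))tv,\qquad Q^{\theta_p(t)}=N^{(1+o(1))(p-1)\ell}.
\end{equation}

\paragraph{One Trial}
Let $H$ be the input hypergraph. A trial has the following steps; the first is a form of color-coding~\cite{AYZ}.
\begin{enumerate}
\item In each mode, make each index \emph{active} independently with probability $\beta=(\log N)^{-3}$. Give each active index an independent uniform color in $[k]$.
\item For each cell $e$ with an inactive index, let $A_e$ be a fresh standard normal.
\item For each other cell $e$, let $a\in[k]^p$ be its vector of colors. Draw $U_e$ uniformly from $[0,q]$ if $e$ is an edge, and from $(q,1]$ if not. If $U_e\le\pi_a$, draw $A_e$ from the normal law conditioned on $[n_a,n_a+1)$. Otherwise, draw it from the normal law conditioned on the complement.
\item Run the algorithm on $A$.
\end{enumerate}
If a cell is an edge with probability $q$, then Step 3 gives it a standard normal entry.

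\paragraph{The Success Probability of a Trial}
Condition on the planted box, and fix an ordered box $\sigma$ of side $k$ inside it. Let $\mathcal E_1$ be the event that $\sigma_r(j)$ is active with color $j$ for all $r$ and $j$, and that all other planted indices are inactive. Since $\log(k/\beta)=O(\log\log N)$,
\[
\Pp[\mathcal E_1]=(\beta/k)^{pk}(1-\beta)^{p(K-k)}=Q^{-o(1)} .
\]
Let $\mathcal E_2$ be the event that $\sigma$ has pattern $n$. All cells of $\sigma$ are edges, so
\[
\Pp[\mathcal E_2\mid\mathcal E_1,H]=\prod_a\min\{1,\pi_a/q\}.
\]
In particular, $\mathcal E_1\cap\mathcal E_2$ is independent of $H$.

Condition on $\mathcal E_1\cap\mathcal E_2$. Let $X$ be the entries of $A$ outside $\sigma$, and let $R$ be the set of cells outside $\sigma$ whose indices are all active. We record four facts.
\begin{itemize}
\item The entries in $\sigma$ have the Gaussian law conditioned on pattern $n$, and are independent of $(H,R,X)$.
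\item No cell of $R$ is planted. So $X$ is standard Gaussian and independent of $R$.
\item Given $(R,X_R)$, the remaining entries of $X$ are independent of $H$.
\item Each cell outside $\sigma$ has an index outside $\sigma$, so it lies in $R$ with probability at most $\beta$.
\end{itemize}
Let $\psi(X)$ be the conditional probability, given $X$, that the output is $\sigma$. By the first two facts and~\eqref{eq:pattern}, its mean satisfies $m\ge Q^{-1-o(1)}/\prod_a\pi_a$. In particular, $\log(1/m)=O(\log^2N)$. The last two facts, Jensen's inequality and Lemma~\ref{lem:sparse} give
\[
\E\bigl|\E[\psi\mid H]-m\bigr|\le\E\bigl|\E[\psi\mid R,X_R]-m\bigr|=o(m).
\]
Thus $\E[\psi\mid H]\ge m/2$ w.h.p.\ over $H$. For every such $H$, an unconditioned trial outputs $\sigma$ with probability at least
\[
Q^{-1-o(1)}\prod_a\frac{\min\{1,\pi_a/q\}}{\pi_a}
=Q^{-1-o(1)}\exp\Bigl(\sum_a\min\Bigl\{\log\frac1{\pi_a},\log\frac1q\Bigr\}\Bigr)
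=Q^{-1+G_N(t)-o(1)} .
\]
By~\eqref{eq:advantage}, this is at least $Q^{-\theta_p(t)+\tau+\delta_0-o(1)}$.

\paragraph{Completing the Box}
The pattern $n$ need not be known. For each element of $\mathcal P$, run $\lceil Q^{\theta_p(t)-\tau-\delta_0/2}\rceil$ trials. The exponent here is positive, by~\eqref{eq:advantage} and $G_N\le1+o(1)$. W.h.p.\ some trial outputs $\sigma$.

For each output $(I_1,\dots,I_p)$ and each $r$, let $J_r$ be the set of $j\in[N]$ such that replacing $I_r$ by $\{j\}$ gives a product consisting of edges. Return $(J_1,\dots,J_p)$ if it is a complete box of side $K$. For the fixed box $\sigma$, the set $J_r$ contains the $r$th planted set. It contains any other given index with probability $q^{k^{p-1}}=N^{-pt}$. Since $pt>1$, w.h.p.\ this step recovers the planted box from $\sigma$.

The total time is $Q^{\theta_p(t)-\delta_0/2+o(1)}$. By~\eqref{eq:scales}, this is at most $N^{(p-1-\delta)\ell}$ for some $\delta>0$ and all large $N$. \qed

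\subsection{Proof of Theorem~\ref{thm:sharp}(a)}

For $\tau=0$, the greedy procedure reaches every $\gamma<2\sqrt p/(p+1)$ in polynomial time when $k\to\infty$ and $k=N^{o(1)}$~\cite[Theorem~2.1]{BGG}; see also~\cite[Theorem~4.1]{HK}. So let $0<\tau<\theta_p(1)$ and $\eps\in(0,1)$. We give an algorithm with exponent $\tau+\eps$ that reaches every $\gamma<\sqrt{1-\eps}\,\Gamma_p(\tau)$. Since $\Gamma_p$ is continuous, applying this with $\tau-\eps$ in place of $\tau$ and small $\eps$ proves (a).

\paragraph{The Profile}
Let $h_0(x)=1/(px^{p-1})$ on $(0,1]$. Direct integration gives $\int_0^1\min\{h_0,t\}\,d(x^p)=G_0(t)$. Define $t_-\in(1/p,1)$ and $t_+>1$ by
\[
t_--G_0(t_-)=\tau=1-G_0(t_+),
\]
and put $h=\min\{\max\{h_0,t_-\},t_+\}$. For $t\in[t_-,t_+]$, we have $\min\{h,t\}=\min\{h_0,t\}+t_--\min\{h_0,t_-\}$. Hence $\int_0^1\min\{h,t\}\,d(x^p)$ equals $t$ for $t\le t_-$, equals $G_0(t)+\tau$ on $[t_-,t_+]$, and equals $1$ for $t\ge t_+$. In each range this is $\min\{t,1,G_0(t)+\tau\}$. By~\eqref{eq:sqrt},
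\begin{equation}\label{eq:value}
\int_0^1\sqrt h\;d(x^p)=\Gamma_p(\tau).
\end{equation}
The function $S(x)=x-\int_0^xh\,d(y^p)$ has derivative $1-h/h_0$. It increases from $0$ to $\theta_p(t_+)=\tau$, stays constant, and then decreases to $S(1)=0$. So $0\le S\le\tau$.

\paragraph{The Algorithm}
In each mode, choose $k$ disjoint blocks of size $N'=\lfloor N/k\rfloor$. Consider only ordered boxes whose $j$th index in each mode lies in the $j$th block. For $a\in[k]^p$, put
\[
b_a=(1-\eps)\,h\Bigl(\frac{\max_ra_r}{k}\Bigr)\frac{p\log N'}{k^{p-1}},
\]
and define $\mu_a$ by $\Pp[\cN(0,1)\ge\mu_a]=e^{-b_a}$. Call an ordered box $\sigma$ of side $j\le k$ \emph{admissible} if $A_{\sigma(a)}\ge\mu_a$ for all $a\in[j]^p$. The algorithm lists the admissible boxes of sides $1,2,\dots,k$, obtaining each list by extending the previous one.

The $b_a$ tend to infinity uniformly, so $\mu_a=(1+o(1))\sqrt{2b_a}$. By~\eqref{eq:value}, every admissible box of side $k$ has average at least $(\sqrt{1-\eps}\,\Gamma_p(\tau)-o(1))\Emax$.

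\paragraph{Running Time}
Let $B(j)=\sum_{a\in[j]^p}b_a$. Since $h$ is bounded and non-increasing, comparison with the integral gives
\[
(1-\eps)\Bigl(\frac jk-\tau-o(1)\Bigr)\le\frac{B(j)}{pk\log N'}\le(1-\eps)\frac jk .
\]
The expected length of the $j$th list is $(N')^{pj}e^{-B(j)}\le Q^{\tau+\eps+o(1)}$. By Markov's inequality, the algorithm finishes w.h.p.\ within time $Q^{\tau+\eps+o(1)}$. We stop it at that time.

\paragraph{Existence}
Let $Z$ count the admissible boxes of side $k$. For $U_1,\dots,U_p\subseteq[k]$, put $|U|=\sum_r|U_r|$ and $b(U)=\sum_{a\in U_1\times\cdots\times U_p}b_a$. Since $h$ is non-increasing, we can write $b_a=\sum_jc_j\mathbf 1\{\max_ra_r\le j\}$ with $c_j\ge0$. The inequality of arithmetic and geometric means gives
\[
b(U)=\sum_jc_j\prod_r|U_r\cap[j]|\le\frac1p\sum_r\sum_jc_j\min\{|U_r|,j\}^p=\frac1p\sum_rB(|U_r|)\le(1-\eps)|U|\log N' .
\]
Group pairs of ordered boxes by the sets $U_r$ of positions at which they agree. This gives
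\[
\frac{\E[Z^2]}{\E[Z]^2}\le\sum_U(N')^{-|U|}e^{b(U)}\le\bigl(1+(N')^{-\eps}\bigr)^{pk}=1+o(1).
\]
Hence $Z\ge1$ w.h.p., which proves (a).

Finally, let $2\sqrt p/(p+1)<\gamma<1$. Part (a) gives $\tau_p(\gamma)\le\Gamma_p^{-1}(\gamma)$. If this inequality were strict, part (b) with $C=\max\{\kappa,3\}$ would contradict Hypothesis~\ref{hyp:box}. This completes the proof of Theorem~\ref{thm:sharp}. \qed

\end{document}
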